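# A Near-Linear Time Simplex Algorithm for Piecewise Linear Convex Markov Random Fields and Generalized Flows with Bounded Degree and Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov random field with real labels in an interval and piecewise linear convex costs is a linear program with two label variables per inequality. We study such programs on arbitrary graphs of bounded degree, with bounded coefficients and with penalties bounded above and below. The linear costs and the breakpoints are independent random variables whose densities are bounded above, and bounded below on a fixed interval. Gaussian or Cauchy noise of any positive magnitude, added to bounded data, qualifies.

We show that the probability that a basis is optimal is its squared determinant times a slowly varying weight. It follows that each optimal label is determined by a short chain of tight constraints, whatever the graph. A parametric simplex algorithm therefore finds the exact optimum on $n$ variables in $O(n\log^5 n)$ expected arithmetic operations. By duality this covers generalized minimum cost flows with penalized shortages. When the pairwise costs depend on label differences, the expected time is $O(n)$. In that case an update chosen independently of the noise takes constant expected time, and with high probability polylogarithmic parallel time suffices. For fixed degree, the constants are polynomial in the density and penalty bounds.

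**Key Words and Phrases:** Generalized flow, Markov random fields, parametric simplex method, smoothed analysis

## 1. Introduction

In a Markov random field problem, labels are chosen to balance a deviation cost at each node against a separation cost at each pair of neighbors. Hochbaum [2001] showed that convex deviations with linear separations cost one parametric minimum cut plus $n$ one-dimensional minimizations. She observed that the cut computation cannot be avoided in the worst case. She also placed the problem inside two larger classes: duals of minimum cost flow problems, and programs with monotone inequalities $ax_i-bx_j\le c_{ij}+z_{ij}$.

The data of an inference problem are noisy. We ask whether a global flow computation is still needed in these classes once the noise is taken into account. Our problem has a set $V$ of $n$ variables and a set $E$ of $m$ *rows*:

$$
\begin{array}{lll}
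\text{(P)}\qquad \text{Min} & \displaystyle\sum_{v\in V}w_vx_v+\sum_{e\in E}u_ez_e &\\
\text{subject to} & a_e\cdot x\le c_e+z_e,\quad z_e\ge 0 & e\in E\\
& 0\le x_v\le 1 & v\in V.
\end{array}
$$

Each vector $a_e$ has one or two nonzero entries, of either sign. We regard rows with two variables as edges of a graph on $V$. In the *network case*, every $a_e\cdot x$ has the form $x_i-x_j$ or $\pm x_i$.

Problem (P) includes the following.

(1) *Markov Random Fields.* A piecewise linear convex function is a linear function plus terms $u\max\{t-c,0\}$. Thus the network case minimizes $\sum G_v(x_v)+\sum F_{ij}(x_i-x_j)$ for such functions. An example is the reconstruction of an image from measured values and measured differences under absolute value penalties.

(2) *Minimum Cost Flow.* Let $A$ be the matrix with rows $a_e$. The dual of (P) amounts to minimizing
$$c\cdot y+\sum_v\max\{0,-w_v-(A^Ty)_v\}\qquad\text{over } 0\le y\le u.$$
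In the network case this is a flow problem with costs $c$, capacities $u$ and supplies $w$. Surplus is discarded, and a shortage costs one per unit.

(3) *Generalized Flow.* For monotone inequalities, the dual is the same flow problem with gains and losses on the arcs.

### 1.1. Results to Date

Minimum cost flow with polynomially bounded integer data can be solved in almost linear time [Chen et al. 2022], and a recent preprint gives near-linear time [arXiv:2612.21496]. Exact dynamic versions face conditional polynomial lower bounds, already for weighted matching in planar graphs [Abboud and Dahlgaard 2016]. Generalized minimum cost flow is solvable in strongly polynomial time [Dadush et al. 2024]. For sparse lossy networks, the best high-accuracy bounds that we know are $\tilde O(n^{3/2})$ [Daitch and Spielman 2008; Jiang et al. 2025].

Spielman and Teng [2004] analyzed the simplex method under perturbation of the whole constraint matrix, which destroys sparsity. Kelner and Spielman [2006] and Bach et al. [2025] use perturbations that leave the matrix intact, and obtain polynomial pivot bounds involving the geometry of the polytope. For flows whose costs have densities at most $\phi$, Brunsch et al. [2015] bound the expected number of successive shortest path augmentations by $O(mn\phi)$. These models differ from ours, and none of these bounds gives near-linear total time.

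Noise is also known to make some optimization problems local. Gamarnik et al. [2014] treat general graphs when the noise is strong relative to the interactions. For the ground state of the random field Ising model, which is a minimum cut, arbitrarily weak noise suffices on the square lattice [Ding and Xia 2021; Aizenman et al. 2020]. It does not suffice in three dimensions [Imbrie 1985].

### 1.2. Our Results

We make the following assumption, with parameters $\Delta\ge1$ and $\alpha>0$.

**Assumption (A).** Each variable occurs in at most $\Delta$ rows, all entries of $A$ lie in $[-1,1]$, and $\alpha\le u_e\le1$. The numbers $w_v$ and $c_e$ are independent. Each has a density that is at most $1/\alpha$ everywhere and at least $\alpha$ on $[-10\Delta^2,10\Delta^2]$.

The graph, the coefficients and the individual distributions are otherwise arbitrary.

**THEOREM 1.1.** *Under Assumption (A), the following hold, with constant factors of the form $\alpha^{-O(\Delta)}$.*

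(1) *A simplex algorithm solves (P) and its dual exactly, with $O(n\log n)$ expected pivots and in $O(n\log^5n)$ expected time.*

(2) *In the network case the expected time is $O(n)$.*

(3) *In the network case the optimum can be maintained in $O(1)$ expected time per insertion or deletion of a row. The updates must be chosen independently of $w$ and $c$, and (A) must hold throughout.*

(4) *In the network case, with probability at least $1-1/n$, the optimum is found in $(\log n)^{O(1)}$ parallel time on $O(n)$ processors. The same bound holds for rounds of communication along the edges.*

There is no threshold on the noise level, and the theorem applies to grids of every dimension and to expanders. It does require real labels and random breakpoints. It does not cover Hochbaum's integer problem, where all pairwise breakpoints are zero. Section 3.4 explains why some such restriction is necessary.

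The algorithm combines the parametric rule of Gass and Saaty [1955] with random insertion of constraints [Seidel 1991]. Integral formulas for random bases go back to Borgwardt [1987]. Our contribution is the exchange theorem of Section 3.2 and its consequences. Lemma 3.3 is an analogue of the killed walks that generate random forests [Wilson 1996], and Lemma 3.5 follows the tree-graph method of Aizenman and Newman [1984].

## 2. A Complexity Model for Noisy Data

Arithmetic operations and comparisons on real numbers take unit time. Expectations are over the data and the algorithm's random choices. All $O(\cdot)$ bounds hide factors $\alpha^{-O(\Delta)}$. We assume $n\ge2$, and note that $m\le\Delta n$.

Suppose that $\Delta$ is fixed, the penalties are bounded below, and independent noise of scale $\sigma\le1$ is added to arbitrary bounded values of $w$ and $c$. Cauchy noise gives $\alpha=\Omega(\sigma)$, so our bounds are polynomial in $1/\sigma$. Gaussian noise gives $\alpha=e^{-O(1/\sigma^2)}$. The bounds then hold for every fixed $\sigma$, but they are not polynomial in $1/\sigma$.

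The algorithm passes through *subproblems*. A subproblem keeps a fixed subset of the rows and adds to $w$ a fixed vector with entries in $[-8\Delta^2,8\Delta^2]$. Every statement in Section 3 holds for all subproblems, with the same constants.

## 3. The Law of the Optimal Basis: The Exchange Theorem

### 3.1. Bases and States

We eliminate $z$ by setting $z_e=\max\{a_e\cdot x-c_e,0\}$. A point $x\in[0,1]^V$ is optimal if and only if there is a vector $y$, with $0\le y\le u$ and $r=w+A^Ty$, such that

$$
\begin{aligned}
&a_e\cdot x<c_e\Rightarrow y_e=0, &\qquad& a_e\cdot x>c_e\Rightarrow y_e=u_e,\\
&r_v>0\Rightarrow x_v=0, && r_v<0\Rightarrow x_v=1.
\end{aligned}\tag{1}
$$

A *constraint* is a row or the *bound* of a variable. Row $e$ has normal $a_e$ and is tight if $a_e\cdot x=c_e$. The bound of $v$ has the $v$th unit vector as its normal and is tight if $x_v\in\{0,1\}$.

A *basis* $B$ is a set of $n$ constraints with independent normals. Let $T$ be its set of rows, and let $S$ be the set of variables whose bounds are not in $B$. Then $A_{TS}$ is square and nonsingular. We write $D(B)=|\det A_{TS}|$, with value 1 if $T$ is empty.

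A *state* $\pi$ is a basis together with values $x_v\in\{0,1\}$ for $v\notin S$ and $y_e\in\{0,u_e\}$ for $e\notin T$. The tight rows then determine $x_S$, and the equations $r_S=0$ determine $y_T$. The *multipliers* of the state are $y_e$ for $e\in T$ and $r_v$ for $v\notin S$. The *limits* of $y_e$ are $0$ and $u_e$, and the limit of $r_v$ is $0$.

For a fixed state, $x_S$ is an invertible affine function of $c_T$, and the vector of multipliers is an invertible affine function of $w$. So almost surely, in every state, no nonbasic constraint is tight and no multiplier is at a limit. Some optimum has $n$ independent tight constraints, so some state satisfies (1), and it does so strictly. By complementary slackness, the optimum and the optimal state are unique. We write $\Pr[\pi]$ and $\Pr[B]$ for the probabilities of being optimal.

Given a state, define a factor for each row and each variable. With $q_v=-(A^Ty)_v$, put

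$$
h_e=\begin{cases}\text{density of }c_e\text{ at }a_e\cdot x & e\in T\\ \Pr[c_e>a_e\cdot x] & e\notin T,\ y_e=0\\ \Pr[c_e<a_e\cdot x] & e\notin T,\ y_e=u_e,\end{cases}
\qquad
h_v=\begin{cases}\text{density of }w_v\text{ at }q_v & v\in S\\ \Pr[w_v>q_v] & v\notin S,\ x_v=0\\ \Pr[w_v<q_v] & v\notin S,\ x_v=1.\end{cases}
$$

These are deterministic functions of $x\in[0,1]^V$ and $0\le y\le u$. Since $|a_e\cdot x|\le2$ and $|q_v|\le\Delta$, every factor lies in $[\alpha,1/\alpha]$, in every subproblem.

**LEMMA 3.1.** *For every state $\pi$ with basis $B$,*
$$
\Pr[\pi]=\Big(D(B)\int_{(0,1)^S}\prod_eh_e\,dx_S\Big)\Big(D(B)\int_{\prod_{e\in T}(0,u_e)}\prod_vh_v\,dy_T\Big).\tag{2}
$$

PROOF. The state is optimal exactly when two conditions hold. The primal condition is that $x_S\in(0,1)^S$ and each nonbasic row lies on its prescribed side. The dual condition is that all multipliers lie in their permitted ranges. The first depends only on $c$ and the second only on $w$, so they are independent.

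For the first, change variables from $c_T$ to $x_S$ and integrate out the other $c_e$. For the second, change from $w_S$ to $y_T$ and integrate out the other $w_v$. Each change has Jacobian $D(B)$. □

### 3.2. The Exchange Theorem

Exchanging one basic constraint for another can move the solution everywhere. In (2), however, $x$ and $y$ are variables of integration, and the exchange affects only a few factors. Let $K=\alpha^{-2\Delta-8}$.

**THEOREM 3.2.** *Let a basis $B'$ be obtained from a basis $B$ by removing a row $e$ and adding the bound of a variable $v$. Then*
$$
\frac{\Pr[B]}{D(B)^2}\le K\,\frac{\Pr[B']}{D(B')^2}.
$$

PROOF. Map each state over $B$ to a state over $B'$ by keeping its prescribed values and setting $x_v=0$ and $y_e=0$. This map is injective.

Compare the integrands in (2), with all coordinates other than $x_v$ and $y_e$ held fixed. The only row factors that can differ belong to $e$ and to the rows containing $v$. The only variable factors that can differ belong to $v$ and to the variables of $e$. These are at most $\Delta+4$ factors, and each changes by a ratio of at most $\alpha^{-2}$. The additional integration over $x_v$ and $y_e$ covers an area of at most 1. Summing over the states proves the claim. □

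Note that $e$ and $v$ may be arbitrarily far apart.

### 3.3. Walks and Components

In each connected component of a basis there are as many constraints as variables. A component is therefore a tree with one additional constraint. That constraint either involves a single variable or closes a cycle. We call a tree with one single-variable constraint a *rooted tree*.

Assign to each variable an *outgoing* basic constraint that contains it, bijectively. In a rooted tree the assignment is unique. On a cycle there are two choices. We take the one with the larger absolute product of assigned coefficients, and break ties by a fixed rule for each cycle. Expanding the determinant shows that $D(B)$ is the absolute product of all assigned coefficients, times a factor in $(0,2]$ for each cycle.

The *walk* of a variable follows outgoing constraints until it has used a single-variable constraint or closed a cycle. Its length is the number of variables on it. If $F\subseteq B$ is a rooted tree with variable set $V(F)$, a walk that enters $V(F)$ stays there.

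Let $\delta=1/(1+4\Delta K)$. Let $L$ be a geometric random variable, with $\Pr[L>k]=(1-\delta)^k$ for $k\ge0$.

**LEMMA 3.3.** *Let $F$ be empty or a rooted tree, and let $\ell$ count the variables outside $V(F)$ on the walk of a given variable in the optimal basis $B$. Conditioned on $F\subseteq B$, the number $\ell$ is stochastically dominated by $L$.*

PROOF. Fix $k\ge1$ and a basis $B\supseteq F$ with $\ell>k$. Let $v$ be the $k$th variable of the walk. Its outgoing constraint is a two-variable row $e\notin F$. Replace $e$ by the bound of $v$, and keep all other assignments.

This replaces one assigned coefficient by 1 and destroys at most one cycle. So the result is a basis $B'\supseteq F$ with $D(B')\ge D(B)/2$ and $\ell=k$. By Theorem 3.2, $\Pr[B]\le4K\Pr[B']$.

The basis $B'$ determines $v$, and there are at most $\Delta$ choices for $e$. Hence, under the conditioning,
$$\Pr[\ell>k]\le4\Delta K\Pr[\ell=k].$$
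Equivalently, $\Pr[\ell>k]\le(1-\delta)\Pr[\ell>k-1]$. □

For the optimal basis, let $N_{ve}$ be the $(v,e)$ entry of $A_{TS}^{-1}$. Put $N_{ve}=0$ if $v\notin S$ or $e\notin T$.

**LEMMA 3.4.** *For every row $e$ we have $\sum_v\mathbb E N_{ve}^2\le2K$. Moreover, $\sum_{v,e}\mathbb E|N_{ve}|=O(n)$.*

PROOF. The constraints on the walk of a variable $j$ form a nonsingular square system in the variables of that walk. So the $j$th unit vector is a combination of their normals. In particular, $N_{je}=0$ unless $e$ lies on the walk of $j$.

If $N_{ve}\ne0$, then replacing $e$ by the bound of $v$ gives a basis $B'$, and Cramer's rule gives $|N_{ve}|=D(B')/D(B)$. Theorem 3.2 now reads
$$\Pr[B]\,N_{ve}^2\le K\Pr[B'].$$

Fix $B'$ and $e$. The normal $a_e$ is a combination of the normals on the walks, in $B'$, of the variables of $e$. The reverse exchange can give a basis only if the bound of $v$ lies on one of these walks. Each walk contains at most one bound, so there are at most two choices of $v$. This proves the first claim.

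For the second, use $|N|\le N^2+\mathbf 1[N\neq0]$ and Lemma 3.3. The sum is at most $2Km+n/\delta$. □

Let $C_v$ be the set of variables in the component of $v$ in the optimal basis.

**LEMMA 3.5.** *In the network case, $\mathbb E\exp(\delta^2|C_v|/20)\le10$ for every $v$.*

PROOF. Here all components are rooted trees and $D(B)=1$. Let $L_0,L_1,\dots$ be independent copies of $L$, and put
$$\mu_k(t)=\delta^{-k}\,\mathbb E(t+L_1+\dots+L_k)^k.$$
Let $F$ be a rooted tree with $t$ variables, and let $C$ be the variable set of the component that contains it. We prove by induction on $k$ that
$$\mathbb E\big[\,|C|^k\mid F\subseteq B\,\big]\le\mu_k(t).\tag{3}$$

The case $k=0$ is trivial. Each variable of $C\setminus V(F)$ is the end of a unique path $P$ of basic rows that meets $V(F)$ only at its start. The set $F\cup P$ is again a rooted tree. By induction, the left side of (3) is at most
$$t\,\mu_{k-1}(t)+\sum_P\Pr[P\subseteq B\mid F\subseteq B]\;\mu_{k-1}(t+|P|).$$

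Consider the paths with a given first row $e$, and let $j$ be the variable of $e$ outside $V(F)$. In a basis containing $F\cup P$, replace $e$ by the bound of the last variable of $P$. For fixed $P$ this map is injective. The new basis contains $F$, and the walk of $j$ in it runs along the rest of $P$ and has length $|P|$. Different paths thus give disjoint sets of new bases.

By Theorem 3.2 and Lemma 3.3, these paths contribute at most $K\,\mathbb E\mu_{k-1}(t+L)$. There are at most $\Delta t$ first rows. The total is therefore at most
$$(1+\Delta K)\,t\,\mathb{E}\,\mu_{k-1}(t+L)\le\mu_k(t),$$
which proves (3).

Now condition on the walk of $v$ and take it as $F$. Since $\mathbb E e^{\delta L/2}\le5$, we get
$$\mathbb E|C_v|^k\le\delta^{-k}\,\mathbb E(L_0+\dots+L_k)^k\le5\,k!\,(10/\delta^2)^k.$$
Summing the exponential series proves the lemma. □

### 3.4. An Example

Take a three-dimensional grid with the separation cost $|x_i-x_j|$ on each edge, so that $c=0$. Let the $w_v$ be centered Gaussians of small variance. Then (P) is Hochbaum's $s$-excess problem, and its optimum is a ground state of the random field Ising model.

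By the theorem of Imbrie [1985], the label at the center follows a uniform boundary condition with probability close to 1, however large the grid is. Such a boundary condition is a bounded change of $w$ on the surface. Thus the distributed statement in Theorem 1.1(4) is false if only the node data are noisy.

## 4. The Algorithm

### 4.1. The Parametric Path

Fix a set of rows and a vector $p$ with $\|p\|_\infty\le8\Delta^2$. Consider the costs $w+\lambda p$ for $0\le\lambda\le1$. Within a state, $x$ is constant, and the multiplier of each $b\in B$ changes at a rate $\tau_b$ that depends only on $B$. Almost surely, no two multipliers of a state are at limits for the same $\lambda$.

When the multiplier of $b$ reaches a limit, we *pivot*. We release $b$ toward the side permitted by (1), and keep the other basic constraints tight. Then we move $x$ until another constraint becomes tight. The segment traversed is the set of all optima at this $\lambda$. Its initial endpoint ceases to be optimal, so its other endpoint is optimal immediately afterwards. Following the path backwards performs the same pivots in reverse.

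Write $\mathbb E_\lambda$ for expectation in the subproblem with costs $w+\lambda p$, and let $\pi$ denote its optimal state.

**LEMMA 4.1.** *Give a pivot from state $\pi$ that releases $b$ a nonnegative weight $\Psi(\pi,b,c)$. In either direction along the path,*
$$
\mathbb E\sum_{\text{pivots}}\Psi\le\alpha^{-5}\int_0^1\mathbb E_\lambda\Big[\sum_{b\in B}|\tau_b|\,\Psi(\pi,b,c)\Big]d\lambda.
$$

PROOF. Fix $\pi$ and $b$ with $\tau_b\neq0$. The direction of travel determines the limit at which $b$ can be released. The primal condition and $\Psi$ depend only on $c$. So it suffices to bound the probability that the multipliers leave their permitted ranges through this limit.

Parametrize such vectors $w$ by the exit time $\lambda$ and the other $n-1$ multipliers at that time. The Jacobian is $|\tau_b|D(B)$. Integrate out the remaining $r_v$. We obtain $|\tau_b|$ times the integral over $\lambda$ of the second parenthesis in (2), with one modification.

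If $b$ is a row, then $y_b$ is fixed at its limit, whereas (2) integrates it over an interval of length at least $\alpha$. At most two factors depend on $y_b$, so the modification increases the value by a factor of at most $\alpha^{-5}$. If $b$ is a bound, then one tail probability is replaced by a density, which costs at most $\alpha^{-2}$. Now sum over $\pi$ and $b$. □

### 4.2. The Formal Description of the Algorithm

**procedure insert** $(e)$

Step (1). If $a_e\cdot x<c_e$, set $y_e=0$ and stop.

Step (2). Follow the parametric path for the current rows, with $p=u_ea_e$, starting from $\lambda=0$.

Step (3). If $a_e\cdot x$ reaches $c_e$ during a pivot, stop there. Row $e$ replaces the released constraint, and $y_e=\lambda u_e$. If instead $\lambda=1$ is reached, set $y_e=u_e$.

In each case, conditions (1) hold for the enlarged problem. To **delete** a row $e$, note that the current optimum lies on this same path at $\lambda=y_e/u_e$. We follow the path back to $\lambda=0$.

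**procedure solve**

Step (1). Start with no rows. Set $x_v=0$ if $w_v>0$, and $x_v=1$ otherwise.

Step (2). Insert the rows in uniformly random order.

We bound the cost of an update by the cost of the entire path $0\le\lambda\le1$ for the problem without $e$. That path does not depend on $c_e$, and Lemma 4.1 applies to it.

### 4.3. The Complexity in the Network Case

Let $i$ and $j$ be the variables of $e$, possibly equal, and put $Z=|C_i|+|C_j|$. The rates $\tau_b$ are supported on the walks of $i$ and $j$, and $\|\tau\|_1\le Z$. A pivot moves only variables in $C_i\cup C_j$. So we can process a state and perform its pivot in time $O(Z)$, by scanning these variables and their rows.

Every state on the path, except the last, starts a pivot. By Lemmas 4.1 and 3.5, the expected cost of an update is
$$O\Big(\sup_\lambda\mathbb E_\lambda Z^2\Big)=O(1).$$
This holds for every fixed set of current rows, which proves parts (2) and (3) of Theorem 1.1.

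### 4.4. The Complexity for General Coefficients

With arbitrary coefficients, walks are still short, but Lemma 3.5 no longer bounds the components. We first count the pivots, and then avoid scanning whole components.

#### 4.4.1. The Number of Pivots

For $p=u_ea_e$, the rates are $\dot y_f=-\sum_vp_vN_{vf}$ and $\dot r=p+A^T\dot y$. Hence
$$\|\tau\|_1\le\sum_{v\in e}\Big(1+3\sum_f|N_{vf}|\Big).\tag{4}$$
The shift $\lambda p$ changes at most two factors in (2), so $\mathbb E_\lambda\|\tau\|_1\le\alpha^{-4}\,\mathbb E_0\|\tau\|_1$.

Condition on the first $k$ inserted rows. The next row is uniform among the remaining $m-k$, and each variable occurs in at most $\Delta$ of these. By (4) and Lemmas 3.4 and 4.1, its path has $O(n/(m-k))$ expected pivots. Summing over $k$ gives $O(n\log n)$.

More generally, suppose that $\mathbb E[\Psi\mid\pi]\le Q$ for all $\pi$ and $b$. The same calculation bounds the expected total weight of all pivots by $O(Qn\log n)$.

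#### 4.4.2. Performing a Pivot

We use certificates in the manner of kinetic data structures [Basch et al. 1999]. A *wall* is a nonbasic row, or an inequality $x_v\ge0$ or $x_v\le1$ that the state does not hold tight. Let $s_f\ge0$ be the slack of wall $f$, and put $\epsilon=1/n$.

A *certificate* for $f$ records the current values of its variables and the radius $\frac14\max\{s_f,\epsilon\}$. It *fails* when one of these variables is that far from its recorded value, and it is then renewed. If $s_f\le\epsilon$ when the certificate is issued, the wall is on a *watch list* for the life of the certificate. Otherwise its slack cannot fall by more than half before the certificate fails. So only watched walls can become tight, and their slacks are at most $3\epsilon/2$.

We store a spanning tree of each component, rooted at a variable of its additional constraint. Only the root stores its value. Each tree row expresses a child's value as an invertible affine function of its parent's value. Each variable also stores the interval of values that it can take, with its descendants following, before a certificate in its subtree fails. This interval is computed in $O(1)$ time from its own certificates and the intervals of its children.

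If all walks have length at most $H$, these trees have diameter $O(H)$. Reading a value, renewing a certificate, cutting, linking and changing a root then take $O(H)$ time each. So do computing $\tau$ and updating the multipliers, which change only along two walks.

After a constraint is released, the variables that can move form a single tree. We compute the step at which each watched wall would become tight. We then advance the root to the first such step or to the end of its stored interval, whichever comes first. In the latter case we descend to the failed certificate and renew it. If the wall is now watched, we also compute its step, and then we continue. The row being inserted is checked directly.

A pivot thus takes time $O(H(1+W+R))$. Here $R$ is the number of failures during the pivot, and $W$ is the number of walls with slack at most $3\epsilon/2$ at its start.

#### 4.4.3. Counting Failures

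As $x$ moves, let each wall $f$ accumulate the charge
$$\int\frac{\sum_{v\in f}|dx_v|}{\max\{s_f,\epsilon\}}.$$
During the life of a certificate, the denominator is at most $3/2$ times its initial value. So each failure is preceded by a charge of at least $1/6$.

Write the displacement in a complete pivot as $\theta d$, where $\|d\|_1=1$ and $\theta>0$. The direction $d$ is determined by the state and the release. Put $d_f=\sum_{v\in f}|d_v|$, so that $\sum_fd_f\le\Delta+2$, and define
$$\psi(s)=\int_0^1\frac{dt}{\max\{ts,\epsilon\}}.$$

Slacks are linear and nonnegative during the pivot. The charge of $f$ is therefore at most $\theta d_f\psi(s)$, where $s$ may be its slack at either end. Every charged wall is a wall of the initial state or of the final state. We apply Lemma 4.1 in both directions, with
$$\Psi=1+W+\theta\sum_{f\text{ a wall of }\pi}d_f\,\psi(s_f).$$

**LEMMA 4.2.** *For every state and release, $\mathbb E[\Psi\mid\pi]=O(\log^3n)$.*

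PROOF. Given $\pi$, the density of $x_S$ is proportional to $\prod_eh_e$. So each coordinate, given the others, has a density between $\beta=\alpha^{2\Delta}$ and $1/\beta$ on $(0,1)$. Given $\pi$ and $x$, the slack of a nonbasic row has density at most $\alpha^{-2}$.

Thus every slack either has density $O(1)$ or equals 1. This gives $\mathbb E[W\mid\pi]=O(n\epsilon)=O(1)$. The function $\psi$ is nonincreasing and at most $n$, and $\psi(s)=(1+\ln(s/\epsilon))/s$ for $s\ge\epsilon$. Hence $\mathbb E[\psi(s_f)\mid\pi]=O(\log^2n)$.

It remains to bound $\theta$. Suppose that $\theta>t$. Then every moving variable $v$ is farther than $t|d_v|$ from the endpoint of $[0,1]$ toward which it moves. In particular, $t|d_v|<1$. At most one moving variable is outside $S$, so
$$\Pr[\theta>t\mid\pi]\le\exp\Big(-\beta t\sum_{v\in S}|d_v|\Big)\le e^{-\beta(t-1)}$$
whenever the left side is nonzero.

Take $t=1+2\beta^{-1}\ln n$. The event $\theta\le t$ contributes $O(\log^3n)$. Its complement has probability at most $n^{-2}$ and contributes $O(1)$, since $\theta\le n$ and $\psi\le n$. □

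By Section 4.4.1, the expected sum of $1+W+R$ over all pivots is $O(n\log^4n)$. Let $H=\lceil11\delta^{-1}\ln n\rceil$. Pivots from bases whose walks all have length at most $H$ then cost $O(n\log^5n)$ in expectation.

Any other pivot costs $O(n^3)$, because each of the $O(n)$ walls fails $O(n)$ times, and a failure costs $O(n)$. By Lemma 3.3, the optimal basis of a subproblem has a walk longer than $H$ with probability at most $n^{-10}$. By (4) and Lemma 3.4, $\mathbb E_\lambda\|\tau\|_1^2=O(n^2)$. Lemma 4.1 and the Cauchy–Schwarz inequality therefore bound the expected number of these pivots by $O(m\cdot n\cdot n^{-5})=O(n^{-3})$. Their expected cost is $O(1)$.

Finally, starting an insertion takes time proportional to the longest walk, which is $O(\log n)$ in expectation. This proves Theorem 1.1(1).

### 4.5. A Parallel Algorithm for the Network Case

Choose the entries of $p$ independently and uniformly from $[-8\Delta^2,8\Delta^2]$. We keep all rows and follow the path from $\lambda=1$ to $\lambda=0$ in large steps. We use two standard facts.

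- A graph of maximum degree $d$ has at most $(\mathrm e d)^k$ connected $k$-vertex sets containing a given vertex.
- A network instance of (P) with some variables fixed is the dual of a minimum cost flow problem. It is therefore solvable in time polynomial in the number of remaining variables [Orlin 1993].

*The start.* If $|w_v+p_v|>\Delta$, then the sign of $r_v$ is known, and so is $x_v$. The other variables occur independently, each with probability at most $1/(8\Delta)$. With probability at least $1-1/(3n)$, they form connected clusters of size $O(\log n)$. We solve these clusters separately.

*The component sizes.* Condition on $p$. Apply Lemmas 3.5 and 4.1, with $\Psi$ the indicator that some component has more than $M$ variables. Note that $\|\tau\|_1=O(n^2)$. For a suitable $M=O(\log n)$, with probability at least $1-1/(3n)$, no basis on the entire path has such a component. In that event, every multiplier changes at rate at most $8\Delta^2M$.

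*A step.* To decrease $\lambda$ by $\eta$, call a basic constraint *fragile* if its multiplier is within $8\Delta^2M\eta$ of a limit. Call a component fragile if it contains such a constraint. All other basic constraints stay tight during the step, so variables outside fragile components keep their values. We fix those variables and solve separately on each connected cluster of fragile components. We then recompute the multipliers within each new component.

It remains to bound the clusters. Condition on a state whose components have at most $M$ variables. By (2), each basic $y_e$, given the others, has density at most $\alpha^{-5}$. Given $y$, the multipliers $r_v$ are independent, with densities at most $\alpha^{-2}$. Hence any $k$ given constraints are all fragile with probability at most $(\gamma M\eta)^k$, for some $\gamma=O(1)$.

A component has at most $M$ constraints and is adjacent to at most $\Delta M$ other components. So some connected family of $k$ components is entirely fragile with probability at most
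$$n\,(\mathrm e\Delta M)^k\,(\gamma M^2\eta)^k.$$
Take $1/\eta=\lceil2\mathrm e\gamma\Delta M^3\rceil$. This probability is then at most $n2^{-k}$, and there are $O(\log^3n)$ steps. Apart from a further event of probability at most $1/(3n)$, all clusters in all steps have $O(\log^2n)$ variables.

Each step therefore takes polylogarithmic time, and it communicates only within sets of polylogarithmic size. This proves Theorem 1.1(4). □

## 5. Conclusions

On graphs of bounded degree, noise in the costs and breakpoints lets a simplex algorithm solve (P) in near-linear expected time, for arbitrary bounded gains. In the network case the expected time is linear, and the computation is local. Both results follow from one inequality between the probabilities of adjacent bases.

Three restrictions remain. First, the proof uses rare large perturbations, and we do not know whether near-linear time is possible with polynomial dependence on the scale of Gaussian noise. Second, we treat convex functions with boundedly many pieces, and it would be useful to allow functions given by an oracle. Third, the arguments of Section 3.3 need rows with at most two variables. Formula (2) holds for longer rows, but a variable then depends on a branching family of constraints, and we have no bound on the size of that family.
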